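# Sharp Finite-Sample Bounds on the Suboptimality of Masked Likelihood Ratio Knockoff Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked likelihood ratio (MLR) knockoff statistics are asymptotically Bayes-optimal under a local dependence condition and a sparsity condition. We determine how much another knockoff statistic can gain over them in finite samples, when power is measured under the Bayesian model that defines them. Let $s$ be the expected number of non-nulls. Under local dependence, the worst-case gain in expected discoveries, averaged over a fixed interval of FDR levels, has exact order $\sqrt s\log s$ in any dimension. The lower bound is attained in a Gaussian linear model with degenerate fixed-X knockoffs and exactly uncorrelated signs. It applies to every statistic built from pairwise posterior marginals. We also find the exact order under arbitrary dependence, in terms of the norm of the sign covariance matrix.

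We then consider missed non-nulls. Suppose only that the number of non-nulls is concentrated. Up to a remainder, MLR statistics at level $q$ miss at most $(1-q_0)(1+q)/(q-q_0)+\epsilon$ times as many non-nulls as any statistic at level $q_0<q$. The remainder is exponentially small in $s$ when features are non-null independently. The constant is sharp, and no constant works at $q_0=q$.

## 1 Introduction

Knockoffs (Barber and Candès, 2015; Candès et al., 2018) turn a wide class of feature statistics into variable selection procedures with false discovery rate (FDR) control. The choice of statistic affects only power. Spector and Fithian (2022), henceforth SF, proposed the masked likelihood ratio (MLR) statistic. Their main theorem says that, under a Bayesian model and two regularity conditions, no competitor makes asymptotically more discoveries per non-null.

That theorem gives no rate, and SF discuss the finite-sample gap only heuristically (their Appendix B.3). It also says little when power is close to one, since it does not distinguish missing one non-null from missing $s/\log s$ of them. This paper addresses both points with matching upper and lower bounds.

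### 1.1 Review of knockoffs and MLR statistics

A *Bayesian model* draws a parameter $\theta$ from a prior and data $(\mathbf X,\mathbf Y)$ with $p$ features from $P^{(\theta)}$. It comes with valid knockoffs $\widetilde{\mathbf X}$. Let $H\subset[p]$ be the set of non-nulls, and put $K=|H|$ and $s=\mathbb E K$.

The *masked data* $D$ depend on the type of knockoffs:

- For model-X knockoffs, they are $\mathbf Y$ and the unordered pairs $\{\mathbf X_j,\widetilde{\mathbf X}_j\}$.
- For fixed-X knockoffs, they are the two designs and the unordered pairs $\{\mathbf X_j^T\mathbf Y,\widetilde{\mathbf X}_j^T\mathbf Y\}$.

Auxiliary randomness is included in $D$. As in SF, the two members of each pair are assumed to differ almost surely.

The statistic $\mathrm{MLR}_j$ is the log posterior odds, given $D$, of the real member of pair $j$ against the fake member. Let $\varepsilon_j\in\{\pm1\}$ be its sign. When the odds are even, the real member is guessed by an independent coin flip. We use three known facts.

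- **(F1)** The feature statistics are exactly the vectors $W_j=a_j(D)\,\varepsilon_j$ (SF, Propositions 3.1–3.2).
- **(F2)** The mean $\mu_j:=\mathbb E[\varepsilon_j\mid D]$ equals $\tanh(|\mathrm{MLR}_j|/2)\ge0$ (SF, Proposition 3.3).
- **(F3)** Given $\mathcal G:=\sigma(\theta,D,(\varepsilon_j)_{j\in H})$, the null signs are independent fair coins. This follows from the exchangeability of null features with their knockoffs (Barber and Candès, 2015; Candès et al., 2018).

The knockoff filter lists the features in decreasing order of $|W_j|$. A prefix of the list *passes* at level $q$ if
$$1+\#\{\text{negative signs in it}\}\le q\cdot\#\{\text{positive signs in it}\}.$$
The discovery set $\widehat H_q(w)$ consists of the positive entries of the longest passing prefix. Throughout, ties are broken at random, and zero entries go to the end of the list with a random guess. These conventions can only enlarge a discovery set.

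### 1.2 Theoretical problem statement

Fix an interval $I=[q_-,q_+]\subset(0,1)$ with $q_-<q_+$. Define the *regret* and *average regret* of MLR statistics by
$$\mathrm{Reg}(q)=\sup_w\mathbb E|\widehat H_q(w)|-\mathbb E|\widehat H_q(\mathrm{mlr})|,\qquad \overline{\mathrm{Reg}}=\int_I\mathrm{Reg}(q)\,dq.$$
The competitor $w$ uses the same knockoffs, and may depend on the model and on $q$. Averaging over $q$ plays the role of the countable exceptional set of levels in SF's theorem. Theorem 3.1(b) shows that some such device is necessary.

Our second criterion is the expected number of missed non-nulls,
$$\mathrm{FN}_q(w)=\mathbb E\,|H\setminus\widehat H_q(w)|.$$

### 1.3 Contribution and overview of results

**1. The exact order of the regret.** Under SF's local dependence condition, the worst-case average regret is $\Theta(\sqrt s\log s)$ (Theorem 3.1). Their condition $s\gg\log^5p$ can therefore be replaced by $s\to\infty$. Using the posterior covariances of the signs cannot improve this rate (Proposition 3.2).

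**2. The price of dependence.** Suppose only that the expected norm of the sign covariance matrix is at most $\lambda\in[2,p]$, in the sense of Section 3.2. Then the worst-case average regret has order
$$\min\Big\{s,\ \sqrt{\lambda s}\,\log(e+s/\lambda)+\lambda\log(ep/\lambda)\Big\}$$
(Theorem 3.3).

**3. The exact constant for missed non-nulls.** When $K$ is concentrated, $\mathrm{FN}_q(\mathrm{mlr})$ is at most a constant times $\mathrm{FN}_{q_0}(w)$ plus a remainder, for every $w$ and every $q_0<q$. This needs no assumption on the dependence of the signs, and we identify the best constant (Theorems 3.5–3.6). Consequences for error exponents and minimax optimality are in Corollary 3.7.

### 1.4 Related literature

Li and Fithian (2021) derived the optimal oracle ordering for fixed-X knockoffs. SF extended it to Bayesian models. They proved that the regret is zero when the signs are independent given $D$ (their Proposition 3.4), and gave the asymptotic result above (their Theorem 3.2). They also gave a six-feature example with positive regret, and introduced an adjusted statistic, AMLR, for true discoveries. We borrow their idea of comparing the filter with a version run on conditional means.

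Other power analyses treat particular statistics in particular models (Liu and Rigollet, 2019; Wang and Janson, 2022; Weinstein et al., 2023; Ke et al., 2024). Chakraborty et al. (2026) compare MLR statistics numerically with other masking methods. To our knowledge, no earlier work gives a rate for the regret of MLR statistics or a multiplicative guarantee for their missed non-nulls.

The logarithm in $\sqrt s\log s$ comes from the maximal inequality of Rademacher (1922) and Menshov (1923), which Menshov showed to be sharp. Narayanan (2018) constructed pairwise independent fair signs whose partial sums reach order $\sqrt n\log n$, using blocks with randomly shifted harmonic drifts. Lemma B.3 is a biased variant of that construction.

### 1.5 Notation and outline

Write $\gamma(q)=(1-q)/(1+q)$. The constants $c,C>0$ may change from line to line. They never depend on $s$, $p$, $\lambda$ or the sample size. Section 2 gives intuition, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

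## 2 Intuition and motivation

### 2.1 The knockoff filter as a last-passage time

Let $S_k$ be the sum of the first $k$ signs in a statistic's list. The prefix of length $k$ passes exactly when
$$S_k\ge\gamma(q)(k+1)+1. \tag{2.1}$$
Let $\hat k$ be the last such $k$, with $\hat k=0$ if there is none.

By (F1) and (F2), MLR statistics maximize $\mathbb E[S_k\mid D]$ for every $k$. But $\hat k$ rewards a single late excursion above the line (2.1), even if the walk then falls back. A competitor can gain by arranging the same signs so that their partial sums make large excursions.

The next lemma shows that any prior on signs can arise in a knockoff problem.

**Lemma 2.1.** *Let $\theta$ have any law on $\{-1,0,1\}^p$. Let $\sigma_j=\theta_j$ if $\theta_j\neq0$, and let the other $\sigma_j$ be independent fair signs. There is a model-X Bayesian model in which:*

- *$H=\{j:\theta_j\neq0\}$;*
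- *$(\theta,\sigma)$ is independent of $D$;*
- *the feature statistics are the vectors $a_j(D)\sigma_j$.*

*In particular $\mu_j=|\mathbb E\theta_j|$, and $\varepsilon_j=\sigma_j$ whenever $\mathbb E\theta_j>0$.*

*Proof.* Take one observation, with $X$ uniform on $\{\pm1\}^p$ and $\widetilde X=-X$. Let the response encode the vector $(\sigma_jX_j)_{j\le p}$. This vector is uniform and independent of $(\theta,\sigma)$, and the unordered pairs are constant. Given the response, guessing $X_j$ is the same as guessing $\sigma_j$. ∎

### 2.2 What covariances do not control

SF's proof of their Theorem 3.2 uses a tail bound from their Appendix C.1. It asserts that a mean of $n$ bounded, centered variables with exponentially decaying covariances exceeds $t$ with probability at most $\exp(-ct^2n^{1/4})$.

Covariance decay alone does not imply this. The $n=2^d-1$ nonempty products of $d$ fair signs are uncorrelated, yet they all equal $1$ with probability $1/(n+1)$. The underlying inequality of Doukhan and Neumann (2007) also requires bounds on covariances of products. Our argument does not use this bound, and Corollary 3.4 shows that SF's Theorem 3.2 is nevertheless true.

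## 3 Main results

### 3.1 Regret under local dependence

**Assumption LD** (SF). There are $C_0\geq0$ and $\rho\in(0,1)$ such that $|\mathrm{Cov}(\varepsilon_i,\varepsilon_j\mid D)|\le C_0\rho^{|i-j|}$ almost surely, for all $i,j$.

Below, $s_0$ is a constant depending only on $I$.

**Theorem 3.1.**

*(a) Under Assumption LD, if $s\ge2$ then $\overline{\mathrm{Reg}}\le C\sqrt s\log s$, where $C$ depends only on $I,C_0,\rho$.*

*(b) For every $s\ge s_0$ there is a Bayesian Gaussian linear model, with orthonormal design and fixed-X knockoffs $\widetilde{\mathbf X}=-\mathbf X$, such that:*

- *it has between $s/4$ and $s$ features, all non-null;*
- *$\mathrm{Cov}(\varepsilon\mid D)$ is diagonal almost surely;*
- *$\mathrm{Reg}(q)\ge s/128$ on a subinterval of $I$ of length at least $c\log s/\sqrt s$.*

*In particular $\overline{\mathrm{Reg}}\ge c\sqrt s\log s$.*

Thus independent signs give zero regret, while pairwise independent signs can give the largest order that Assumption LD allows.

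**Remark 1.** The knockoffs in (b) lie on the boundary of the constraint $\Delta\preceq2\mathbf X^T\mathbf X$ of Barber and Candès, where $\Delta=\mathbf X^T\mathbf X-\widetilde{\mathbf X}^T\mathbf X$. SF state this constraint with strict inequality. Appendix A.2 obtains the same lower bound, under Assumption LD, in two other settings: model-X knockoffs, and standard SDP knockoffs for a design with $2\times2$ blocks.

SF show how to compute $\mathrm{Cov}(\varepsilon\mid D)$, so one might hope to use it to improve the statistic. Associate to each feature two unknown bits: which member of its pair is real, and whether it is null. Consider rules that map a model and a level (measurably) to a feature statistic. Call a rule *pairwise* if it uses the prior only through the joint law, given $D$, of these bits for each two features. MLR and AMLR are pairwise rules.

**Proposition 3.2.** *For every pairwise rule and every $s\ge s_0$, the rule has average regret at least $c\sqrt s\log s$ in a model obtained from that of Theorem 3.1(b) by permuting the coefficients.*

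### 3.2 Regret under arbitrary dependence

Assumption LD refers to an ordering of the features. A measure of dependence that does not is
$$\Lambda=\mathbb E\big[\max\{1,\|\mathrm{Cov}(\varepsilon\mid D)\|_{\rm op}\}\big].$$

**Theorem 3.3.** *Let $s_0\le s\le p$ and $2\le\lambda\le p$. Over all Bayesian models with at most $p$ features, $\mathbb EK\le s$ and $\Lambda\le\lambda$,*
$$\sup\overline{\mathrm{Reg}}\ \asymp\ \min\Big\{s,\ \sqrt{\lambda s}\,\log(e+s/\lambda)+\lambda\log(ep/\lambda)\Big\},$$
*with constants depending only on $I$.*

So the average regret is $o(s)$ uniformly over this class if and only if $s\gg\lambda\log(ep/\lambda)$. A condition linking $s$ to $p$ is needed for this class, although none is needed under Assumption LD.

**Corollary 3.4.** *Consider a sequence of Bayesian models satisfying one of the following:*

- *Assumption LD holds with fixed constants, and $s_n\to\infty$;*
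- *$s_n/(\Lambda_n\log(ep_n/\Lambda_n))\to\infty$.*

*Let $w_n$ be any feature statistics. If both limits below exist for all $q\in(0,1)$, then for all but countably many $q$,*
$$\lim_n\mathbb E|\widehat H_q(\mathrm{mlr})|/s_n\ \ge\ \lim_n\mathbb E|\widehat H_q(w_n)|/s_n.$$

### 3.3 Minimizing the expected number of missed non-nulls

For $0<q_0<q<1$, define
$$C^\star(q_0,q)=\frac{(1-q_0)(1+q)}{q-q_0}=\frac{2\gamma(q_0)}{\gamma(q_0)-\gamma(q)}.$$

**Theorem 3.5.** *For every $\epsilon>0$ there is $\eta=\eta(q_0,q,\epsilon)>0$ with the following property. For every Bayesian model, every feature statistic $w$ and every positive $D$-measurable $\hat s$,*
$$\mathrm{FN}_q(\mathrm{mlr})\le(C^\star+\epsilon)\,\mathrm{FN}_{q_0}(w)+\eta^{-1}\,\mathbb E\Big[e^{-\eta\hat s}+K\,\mathbb 1\{|K-\hat s|>\eta\hat s\}\Big].$$

The remainder is small whenever $K$ is large and the masked data determine it to small relative error. Call $K$ *Poisson-binomial* if it is distributed as a sum of independent Bernoulli variables. This covers constant $K$, and priors under which features are non-null independently. In that case, taking $\hat s=s$ and using Chernoff's bound gives
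$$\mathrm{FN}_q(\mathrm{mlr})\le(C^\star+\epsilon)\,\mathrm{FN}_{q_0}(w)+Ce^{-cs}. \tag{3.1}$$

**Theorem 3.6.** *Let $0<q_0\le q<1$, put $C^\star(q,q)=\infty$, and let $C'<C^\star(q_0,q)$. There is a sequence of model-X Bayesian models with $s\to\infty$, Poisson-binomial $K$ and diagonal $\mathrm{Cov}(\varepsilon\mid D)$, together with statistics $w$, such that*
$$\liminf\mathrm{FN}_{q_0}(w)>0\qquad\text{and}\qquad\liminf\frac{\mathrm{FN}_q(\mathrm{mlr})}{\mathrm{FN}_{q_0}(w)}>C'.$$
*In these models, AMLR at level $q$ coincides with MLR.*

Hence the constant in (3.1) cannot be lowered, even under Assumption LD. For example, $C^\star(0.05,0.1)=20.9$. Appendix A.6 also shows that (3.1) fails if nothing is assumed about $K$.

**Corollary 3.7.** *Fix $q_0<q$ and $\epsilon>0$.*

*(a) Suppose $K$ is Poisson-binomial, $p\to\infty$ and $s\gg\log p$. If some statistics satisfy $\mathrm{FN}_{q_0}(w)\le p^{\alpha+o(1)}$ for a fixed $\alpha\in\mathbb R$, then $\mathrm{FN}_q(\mathrm{mlr})\le p^{\alpha+o(1)}$.*

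*(b) Let $\Theta$ be a finite family of laws with a common knockoff construction, each with exactly $s$ non-nulls. Let $\mathrm{FN}^\theta$ denote expected misses under $P^{(\theta)}$. There is a statistic $\bar w$, which draws a prior at random from a finite list and returns its MLR statistic, such that*
$$\max_\theta\mathrm{FN}^\theta_q(\bar w)\le(C^\star+\epsilon)\inf_w\max_\theta\mathrm{FN}^\theta_{q_0}(w)+Ce^{-cs}.$$
*The constants do not depend on $\Theta$.*

Part (b) partly answers SF's question about minimax-optimal statistics.

## 4 Discussion

Our lower bounds use constructed priors. They limit what can be proved from SF's assumptions, and they do not show that MLR statistics lose much under SF's default prior. Three questions remain open.

- What is the worst-case regret in Gaussian linear models whose knockoffs are bounded away from degeneracy?
- Is there a tractable statistic with a smaller constant than $C^\star$?
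- Can the mixture in Corollary 3.7(b) be computed efficiently for natural sparse classes?

## A Main proofs

Put $g_j=\varepsilon_j\mathbb 1\{j\in H\}$. By (F3), $\mathbb E[\varepsilon_j\mid\mathcal G]=g_j$, and $\mathbb E[\varepsilon_i\varepsilon_j\mid\mathcal G]=g_ig_j$ for $i\ne j$. Therefore
$$\mathbb E[g_j\mid D]=\mu_j,\qquad \mathrm{Cov}(g_i,g_j\mid D)=\mathrm{Cov}(\varepsilon_i,\varepsilon_j\mid D)\quad(i\neq j). \tag{A.1}$$
For any list, let $T_k$ be the sum of the non-null signs among its first $k$ entries, and let $R_k$ be the sum of the null signs.

### A.1 The upper bounds in Theorems 3.1 and 3.3

Write $\gamma=\gamma(q)$ and $\gamma_-=\gamma(q_+)$. Note that $|\gamma'(q)|\in[1/2,2]$. In Steps 1–4, all probabilities and moments are conditional on $D$. Put
$$s_D=\mathbb E[K\mid D],\qquad \lambda_D=\max\{1,\|\mathrm{Cov}(\varepsilon\mid D)\|_{\rm op}\}\in[1,p].$$

**Step 1: Reduction to $\hat k$.** As in SF, append infinitely many negative signs to every list. This does not change the discoveries, and $\hat k<2p$.

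Let $N$ be the number of discoveries. If $\hat k\ge1$, then prefix $\hat k$ passes and prefix $\hat k+1$ does not. So entry $\hat k+1$ is negative, and $\hat k+1\le(1+q)N<\hat k+2$. Hence $0\le(1+q)N-\hat k\le2$ in all cases. It suffices to bound
$$\mathbb E\hat k_w-\mathbb E\hat k_{\rm mlr}=\sum_{1\le k<2p}d_k,\qquad d_k:=\mathbb P(\hat k_w\ge k)-\mathbb P(\hat k_{\rm mlr}\ge k).$$

**Step 2: A bound on $d_k$ that is free of $w$.** Let $M_l$ be the mean of $S_l$ for the MLR list. Every list has $\mathbb ES_l\le M_l$, and (A.1) gives $M_l\le s_D$. Put
$$v_k=\max_{l\ge k}\frac{M_l-1}{l+1}\in[-1,1].$$

If $v_k<\gamma$, then by (2.1) the event $\hat k_w\ge k$ forces $S_l-\mathbb ES_l\ge(\gamma-v_k)l$ for some $l\ge k$ in the list of $w$.

If $v_k\ge\gamma$, take $l$ attaining the maximum. Then $\hat k_{\rm mlr}<k$ forces $S_l-M_l<-(v_k-\gamma)l$ in the MLR list.

In both cases Lemma B.2 gives
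$$d_k\le G_k(|\gamma-v_k|),\qquad G_k(x):=\min\Big\{1,\frac{C\lambda_D\log^2(8/x)}{kx^2}\Big\},\quad G_k(0):=1.$$

**Step 3: Short prefixes.** Let $x_k=\sqrt{\lambda_D/k}\,\log(e+k/\lambda_D)$. For $x\in[x_k,2]$ we have $\log(8/x)\le C\log(e+k/\lambda_D)$, so $G_k(x)\le Cx_k^2/x^2$. Hence
$$\int_IG_k(|\gamma(q)-v_k|)\,dq\le Cx_k.$$

Let $\varphi(x)=\int_0^xt^{-1/2}\log(e+t)\,dt$. The integrand is decreasing, so $\varphi$ is concave and lies between $\sqrt x\log(e+x)$ and twice that. With $k_0=\lfloor8s_D/\gamma_-\rfloor$, the terms $k\le k_0$ contribute to the integral over $I$ at most
$$C\sum_{k\le k_0}x_k\le C\lambda_D\,\varphi(k_0/\lambda_D)\le C\lambda_D\,\varphi(s_D/\lambda_D).$$

**Step 4: Long prefixes.** For $k>k_0$ we have $v_k\le s_D/k\le\gamma_-/8$. Thus $d_k\le\min\{1,C\lambda_D/k\}$, and these terms sum to at most $C\lambda_D\log(ep/\lambda_D)$.

Under Assumption LD we have $\lambda_D\le C$, and we claim that these terms sum to $O(1)$. Let $\pi_i=\mathbb P(i\in H)$, so that $\sum_i\pi_i=s_D$. Since $\mathbb E|g_i|=\pi_i$, we have $|\mathrm{Cov}(g_i,g_j)|\le2\pi_i$. Combining this with (A.1), Assumption LD and $\min(x,y)\le\sqrt{xy}$ gives
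$$|\mathrm{Cov}(g_i,g_j)|\le C\sqrt{\pi_i}\,\rho^{|i-j|/2}\quad\text{for all } i,j.$$
By Cauchy–Schwarz, $\mathrm{Var}(T_l)\le C\sqrt{l\,s_D}$ for every list.

If prefix $l$ passes, then $R_l\ge\gamma_-l/2$ or $T_l\ge\gamma_-l/2$. By Hoeffding's inequality, the first happens for some $l\ge k$ with probability at most $Ce^{-ck}$.

For the second, fix $n\ge k>k_0$ and suppose it happens at some $l\in[n,2n)$. Round $l$ down to a multiple $l'$ of $\lceil\gamma_-n/8\rceil$. This changes $T_l$ by less than $\gamma_-n/8$. Also $|\mathbb ET_{l'}|\le s_D\le\gamma_-n/8$, so $T_{l'}-\mathbb ET_{l'}\ge\gamma_-n/4$. There are $O(1)$ possible values of $l'$, so Chebyshev's inequality bounds the probability by $C\sqrt{s_D}\,n^{-3/2}$.

Summing over $n=k,2k,4k,\dots$ gives
$$d_k\le\mathbb P(\hat k_w\ge k)\le Ce^{-ck}+C\sqrt{s_D}\,k^{-3/2}.$$
The sum over $k>k_0$ is $O(1)$, as claimed.

**Step 5: Averaging over $D$.** The function $(\lambda,s)\mapsto\lambda\varphi(s/\lambda)$ is the perspective of an increasing concave function that vanishes at zero. It is therefore jointly concave and nondecreasing in each argument. The function $\lambda\mapsto\lambda\log(ep/\lambda)$ is concave and nondecreasing on $[1,p]$.

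Jensen's inequality now gives Theorem 3.1(a), and the second term in the minimum of Theorem 3.3. The first term follows from Lemma B.1, which gives $\mathbb E|\widehat H_q(w)|\le C(s+1)$. ∎

### A.2 Proofs of Theorem 3.1(b) and Proposition 3.2

We include an integer parameter $\ell\ge1$ for use in Appendix A.3. The two results here are the case $\ell=1$.

**Step 1: The model.** Let $q_*$ be the midpoint of $I$, and put $\mu=\gamma(q_*)$ and $\kappa=\lceil1/q_*\rceil$. Let $m$ be the largest integer with $n:=\ell\kappa m^2\le s$. We assume $s/\ell$ exceeds a large constant, so that $m$ is large and $n\ge s/4$.

Take the vector of Lemma B.3 and repeat each coordinate $\ell$ times consecutively. Call the result $\theta\in\{\pm1\}^n$. Then $\mathbb E\theta_j=\mu$ and $\mathrm{Cov}(\theta)\preceq\ell I_n$.

Let $\mathbf X$ have $n$ orthonormal columns, let $\widetilde{\mathbf X}=-\mathbf X$, and let $\mathbf Y$ be $b\mathbf X\theta$ plus standard Gaussian noise, where $b=2\sqrt{\log n}$. We can write
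$$y_j:=\mathbf X_j^T\mathbf Y=\theta_j(b+Z_j),$$
with $Z_j$ i.i.d. standard normal and independent of $\theta$. The masked data reveal only the $|y_j|$, so $D$ is independent of $\theta$.

Put $\xi_j=\mathrm{sign}(b+Z_j)$. Given $D$, the $\xi_j$ are independent of each other and of $\theta$, with means $t_j=\tanh(b|y_j|)$. Hence $\varepsilon_j=\mathrm{sign}(y_j)=\theta_j\xi_j$ and $\mu_j=\mu t_j$. With $Q=\mathrm{diag}(t_j)$,
$$\mathrm{Cov}(\varepsilon\mid D)=Q\,\mathrm{Cov}(\theta)\,Q+I_n-Q^2\preceq\ell I_n.$$
This matrix is diagonal when $\ell=1$.

MLR statistics sort by $|y_j|$, which is a uniformly random order independent of $\theta$. Also $\mathbb P(\varepsilon\ne\theta)\le ne^{-b^2/2}=1/n$. So replacing $\varepsilon$ by $\theta$ changes any expected number of discoveries by at most one. We make this replacement below.

Define
$$\omega=\frac{\log m}{10\kappa m},\qquad J=\{q:\ \mu+\omega/2\le\gamma(q)\le\mu+\omega\}.$$
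For large $m$, the set $J$ is a subinterval of $I$ of length at least $\omega/4$.

**Step 2: The competitor.** Keep the signs $\varepsilon_j$ and list the features in their natural order. By Lemma B.3, with probability at least $1/4$ some $k\ge n/2$ satisfies
$$S_k\ge\mu k+\ell m\log m/5=\mu k+2\omega n.$$
Since $\omega n\ge2$, this prefix passes for every $q\in J$. It contains at least $n/4$ positive signs. So the expected number of discoveries is at least $n/16$.

**Step 3: MLR statistics.** For $q\in J$, a passing prefix has $S_k-\mu k\ge\omega k/2$. Therefore
$$\hat k\le\frac2\omega\max_{k\le n}(S_k-\mu k)_+. \tag{A.2}$$
In a uniformly random order, the signs are exchangeable with $\mathrm{Var}(S_k)\le\ell k$. Lemma B.4 gives $\mathbb E\hat k\le C\sqrt{\ell n}/\omega\le Cn/\log m$.

Thus, for large $m$ and all $q\in J$,
$$\mathrm{Reg}(q)\ge n/16-Cn/\log m-2\ge n/32.$$
Integrating over $J$,
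$$\overline{\mathrm{Reg}}\ge c\,n\omega\ge c\sqrt{\ell s}\,\log(e+s/\ell). \tag{A.3}$$
This proves Theorem 3.1(b).

**Step 4: Pairwise rules.** Let $\ell=1$. Permuting the coordinates of $\theta$ changes no pairwise posterior marginal. So at each level, a pairwise rule returns the same statistic $a_j(D)\varepsilon_j$ in all $n!$ permuted models.

Draw the permutation uniformly. Then $\theta$ is exchangeable, pairwise independent, and independent of $D$. Given $D$, split the rule's list into the entries with $a_j>0$ and those with $a_j<0$. Because $\mu>0$, the quantity $S_k-\mu k$ is at most the sum of the maximal absolute centered partial sums of $\theta$ along these two sublists.

Lemma B.4 and (A.2) again give $\mathbb E\hat k\le Cn/\log m$ for $q\in J$. Hence for some permutation, the rule's expected number of discoveries averages at most $Cn/\log m+1$ over $J$. The competitor of Step 2, permuted accordingly, is available in that model. ∎

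**The variants in Remark 1.** For model-X knockoffs, apply Lemma 2.1 to $\theta$. Then $\varepsilon=\theta$, and random tie-breaking gives the random order. Steps 2–4 are unchanged.

For SDP knockoffs, take $\ell=2$. Let $\mathbf X^T\mathbf X$ be block diagonal, with $2\times2$ correlation blocks whose off-diagonal entry is $1/2$. The SDP and equicorrelated constructions both give $\Delta=I_n$.

Set $\beta_j=(-1)^j\sqrt2\,b\,\theta_j$. Then $(2\mathbf X^T\mathbf X-\Delta)\beta=0$, so $(\mathbf X+\widetilde{\mathbf X})^T\mathbf Y$ is independent noise. The variables $y_j=(-1)^j(\mathbf X_j-\widetilde{\mathbf X}_j)^T\mathbf Y/\sqrt2$ have the law in Step 1. So Steps 2–3 apply, and $\mathrm{Cov}(\varepsilon\mid D)$ is block diagonal with $2\times2$ blocks.

### A.3 The lower bound in Theorem 3.3

If $s/\lambda$ exceeds a large constant, then (A.3) with $\ell=\lfloor\lambda\rfloor$ gives the term $\sqrt{\lambda s}\log(e+s/\lambda)$. It remains to obtain regret of order
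$$t:=\min\{s,\lambda\log(ep/\lambda)\}.$$
This also covers bounded $s/\lambda$, where $t\ge cs$.

Put
$$\Gamma=1+\lceil1/q_-\rceil,\quad u=\max\{1,\lfloor\lambda/(2\Gamma)\rfloor\},\quad L=\lfloor\log_\Gamma(p/2u)\rfloor,\quad x=\min\{u,s/L\}.$$
For $s_0\ge2\Gamma$ we have $L\ge1$ and $\lambda/(4\Gamma)\le u\le\lambda/2$. It follows that $xL\ge ct$.

Use Lemma 2.1 with $L$ independent blocks of sizes $n_i=u\Gamma^i$, for $1\le i\le L$. They contain at most $p$ features in total. On block $i$, let $\theta$ be identically $+1$ or identically $-1$, each with probability $x/(2n_i)$, and identically zero otherwise. Then $\mathbb EK=xL\le s$ and $\Lambda\le1+x\le\lambda$.

Every $\mu_j$ is zero, so the MLR guesses are coin flips and its list consists of independent fair signs. The proof of Lemma B.1, with $K=0$, shows that it makes $O(1)$ discoveries on average.

The competitor uses the signs $\sigma_j$ and lists the blocks in increasing size. We have $1+\sum_{i'<i}n_{i'}\le n_i/(\Gamma-1)\le q_-n_i$. So if $\theta=+1$ on block $i$, the prefix ending with that block passes at every $q\in I$, and the whole block is discovered. The expected number of discoveries is therefore at least $xL/2$.

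Thus $\mathrm{Reg}(q)\ge ct-C$ on $I$. Since $t\ge\log s_0$, a large $s_0$ absorbs the constant. ∎

### A.4 Proof of Corollary 3.4

By Appendix A.1, $\overline{\mathrm{Reg}}/s_n\to0$ for every $I$. By Lemma B.1, the normalized numbers of discoveries are uniformly bounded on $I$. Dominated convergence then gives the claimed inequality after integration over any $I$.

Both limits are nondecreasing in $q$. The inequality therefore holds at all their common continuity points, and these exclude only countably many $q$. ∎

### A.5 Proof of Theorem 3.5

**Main idea.** We find a quantity that is linear in the signs and is comparable to the number of misses. MLR statistics minimize its mean under any dependence.

Write $\gamma=\gamma(q)<\gamma_0=\gamma(q_0)$. Choose $\delta>0$ so small that
$$d:=1-3\delta-(1+\delta)^2\gamma/\gamma_0>0\qquad\text{and}\qquad 2(1+\delta)/d\le C^\star+\epsilon.$$
Condition on $D$, and put
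$$\mathcal E=\{|K-\hat s|\le\delta\hat s\},\qquad L=\min\{p,\lfloor(1+\delta)^2\hat s/\gamma_0\rfloor\}.$$
If $\hat s<2/\delta$, the number of misses is at most $K\mathbb 1_{\mathcal E^c}+Ce^{-\hat s}$, which suffices. So assume $\hat s\ge2/\delta$.

**Step 1: The deficit.** For any list, define $Z=K-T_L\geq 0$. A non-null contributes to $Z$ as follows:

- $0$ if it is among the first $L$ entries and positive;
- $2$ if it is among the first $L$ entries and negative;
- $1$ if it is not among the first $L$ entries.

By (A.1), $\mathbb ET_L$ is a signed sum of $L$ of the $\mu_j$. The MLR list maximizes it, so $\mathbb EZ_{\rm mlr}\le\mathbb EZ_w$.

**Step 2: The competitor's misses control its deficit.** Let $F_w$ be the number of non-nulls that $w$ misses at level $q_0$. If $\hat k_w\le L$, every discovered non-null contributes zero, so $Z_w\le2F_w$. In all cases $Z_w\le2K$.

On $\mathcal E$, the event $\hat k_w>L$ requires $\hat k_w>(1+\delta)^2\hat s/\gamma_0\ge(1+\delta)K/\gamma_0$. Lemma B.1 therefore gives
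$$\mathbb EZ_w\le2\,\mathbb EF_w+2\,\mathbb E[K\mathbb 1_{\mathcal E^c}]+Ce^{-c\hat s}.$$

**Step 3: The MLR deficit controls its misses.** Let $F_{\rm mlr}$ be the number of misses at level $q$. By (F3) and Hoeffding's inequality, the MLR list has $\mathbb P(R_L<-\delta\hat s)\le e^{-c\hat s}$. On $\mathcal E\cap\{R_L\ge-\delta\hat s\}$, the identity $S_L=K-Z_{\rm mlr}+R_L$ gives
$$S_L-\gamma(L+1)-1\ \ge\ (1-2\delta)\hat s-Z_{\rm mlr}-\gamma L-2\ \ge\ d\hat s-Z_{\rm mlr}.$$

If $Z_{\rm mlr}\le d\hat s$, then prefix $L$ passes, so $F_{\rm mlr}\le Z_{\rm mlr}$. Otherwise $F_{\rm mlr}\le K\le(1+\delta)\hat s\le(1+\delta)Z_{\rm mlr}/d$. Hence
$$\mathbb EF_{\rm mlr}\le\frac{1+\delta}d\,\mathbb EZ_{\rm mlr}+\mathbb E[K\mathbb 1_{\mathcal E^c}]+Ce^{-c\hat s}.$$
Combine the three steps, average over $D$, and take $\eta\le\delta$ small enough. ∎

### A.6 Proof of Theorem 3.6

Write $\gamma=\gamma(q)\le\gamma_0=\gamma(q_0)$. Choose $\gamma_0<\rho_1<\rho_2<1$ with $\rho_2$ rational, and $0<\alpha<(\rho_2+\gamma)/(\rho_1-\gamma)$. Let $n\to\infty$ through values for which $h=\rho_2n$ is an integer. Apply Lemma 2.1 with two independent groups of features.

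- Group $A$ has $n_1=\lfloor\alpha n\rfloor$ features. Independently, each has $\theta_j=1$ with probability $\rho_1$, and $\theta_j=0$ otherwise.
- Group $B$ has $n$ features. A uniformly random subset of size $h$ has $\theta_j=\zeta$, and the rest have $\theta_j=0$. The common sign $\zeta$ is independent of the subset.

Define $u=\mathbb P(\zeta=-1)\in(0,1/2)$ by
$$(1-2u)^2=\frac{1-1/h}{1-1/n}.$$
Then $uh\to(1-\rho_2)/4$. All means are positive, so $\varepsilon=\sigma$. For distinct $i,j\in B$,
$$\mathbb E\varepsilon_i\varepsilon_j=\frac{h(h-1)}{n(n-1)}=\rho_2^2(1-2u)^2=\mathbb E\varepsilon_i\,\mathbb E\varepsilon_j.$$
So the covariance matrix is diagonal. Also $K\sim h+\mathrm{Bin}(n_1,\rho_1)$ is Poisson-binomial.

For large $n$ we have $\rho_2(1-2u)>\rho_1>\gamma$, so MLR statistics list $B$ first. Every sign is positive with probability above $1/(1+q)$. In that case SF define AMLR to equal MLR.

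**The competitor** lists $A$ first and runs at level $q_0$. Since $\rho_1,\rho_2>\gamma_0$, Hoeffding's inequality shows that the following hold with conditional probability $1-O(e^{-cn})$.

- Given $\zeta=1$, the full list passes, and nothing is missed.
- Given $\zeta=-1$, the prefix $A$ passes, and exactly $h$ non-nulls are missed.

Thus $\mathrm{FN}_{q_0}(w)=uh+o(1)$.

**MLR statistics** fail when $\zeta=-1$. For $0\le l\le n_1$,
$$\mathbb E[S_{n+l}\mid\zeta=-1]-\gamma(n+l)\le-(\rho_2+\gamma)n+(\rho_1-\gamma)\alpha n\le-cn.$$
So with conditional probability $1-O(ne^{-cn})$, no prefix that reaches $A$ passes. All non-nulls in $B$ are negative, so every non-null is then missed. Hence $\mathrm{FN}_q(\mathrm{mlr})\ge u(h+\rho_1n_1)-o(1)$.

The limit inferior of the ratio is therefore at least $1+\alpha\rho_1/\rho_2$. Let $\alpha$ approach its upper bound and let $\rho_1,\rho_2\downarrow\gamma_0$. This quantity tends to $1+(\gamma_0+\gamma)/(\gamma_0-\gamma)=C^\star$, which is infinite if $q_0=q$. ∎

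**A condition on $K$ is needed.** Take disjoint groups $A$ and $B$ of sizes $n$ and $rn$, with a fixed integer $r\ge\max\{2/q_0,2/\gamma\}$. Let $\theta$ be the indicator of $A$ with probability $1/3$, and the indicator of $B$ otherwise.

For $n\ge1/q_0$, listing $A$ first misses nothing at level $q_0$. MLR statistics list $B$ first. When $H=A$, Lemma B.1 shows that they reach $A$ with probability $O(e^{-cn})$. So $\mathrm{FN}_q(\mathrm{mlr})\ge n/3-o(1)$, which has order $s$.

### A.7 Proof of Corollary 3.7

Part (a) follows from (3.1), because $e^{-cs}$ is eventually smaller than every power of $p$.

For (b), let $V=(C^\star+\epsilon)\inf_w\max_\theta\mathrm{FN}^\theta_{q_0}(w)+Ce^{-cs}$. Let $\mathcal R\subset[0,s]^\Theta$ be the closed convex hull of the risk vectors $(\mathrm{FN}^\theta_q(\mathrm{mlr}^\pi))_\theta$, over priors $\pi$ of full support.

By (3.1), $\min_{r\in\mathcal R}\langle\pi,r\rangle\le V$ for all such $\pi$, and by continuity for all $\pi$. The minimax theorem gives $r\in\mathcal R$ with $\max_\theta r_\theta\le V$. Approximate $r$ to within $e^{-cs}$ by a finite convex combination of risk vectors. ∎

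## B Technical proofs

**Lemma B.1.** *For every feature statistic and $\delta>0$, we have $\mathbb P(\hat k\ge k\mid\mathcal G)\le Ce^{-ck}$ whenever $k\ge(1+\delta)K/\gamma(q)$. The constants depend only on $\delta$ and a lower bound for $\gamma(q)$. In particular, $\mathbb E\hat k\le C(s+1)$.*

*Proof.* If a prefix $l\ge k$ passes, then $R_l\ge\gamma(q)l-K\ge\gamma(q)l\delta/(1+\delta)$. Given $\mathcal G$, the variable $R_l$ is a sum of at most $l$ independent fair signs. Apply Hoeffding's inequality and sum over $l\ge k$. ∎

**Lemma B.2.** *Let $V_l$ be the partial sums of centered variables bounded by $2$. Suppose every sum of $r$ consecutive terms has variance at most $\lambda r$. Then for $0<x\le2$,*
$$\mathbb P\big(|V_l|\ge xl\text{ for some }l\ge k\big)\le\frac{C\lambda\log^2(8/x)}{kx^2}.$$

*Proof.* This is the Rademacher–Menshov argument on a coarse grid. Fix $n$, and put $h=\lceil xn/4\rceil$ and $m=\lfloor2n/h\rfloor\in[1,8/x]$. If $|V_l|\ge xn$ for some $l\le2n$, then $|V_{ih}|\ge xn/2$ for some $i\le m$.

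Each prefix of the $m$ cells of length $h$ is a disjoint union of dyadic intervals of cells, with at most one from each of at most $1+\log_2m$ scales. At each scale, the variances of the interval sums total at most $2\lambda n$. By Cauchy–Schwarz,
$$\mathbb E\max_{i\le m}V_{ih}^2\le2\lambda n(1+\log_2m)^2.$$
Apply Markov's inequality and sum over $n=k,2k,4k,\dots$. ∎

**Lemma B.3.** *Fix $q_*\in(0,1)$, and put $\mu=\gamma(q_*)$ and $\kappa=\lceil1/q_*\rceil$. For all large $m$ there are pairwise independent signs $u_1,\dots,u_{\kappa m^2}$, each with mean $\mu$, such that*
$$\mathbb P\Big(\sum_{j\le k}u_j\ge\mu k+\frac{m\log m}5\ \text{ for some }k\ge\kappa m^2/2\Big)\ge\frac14.$$

*Proof.* **Step 1: An orthogonal matrix.** For $i,t\in[m]$, let
$$O_{it}=\frac1{m\sin\big(\pi(t-i+\frac12)/m\big)}.$$
Summing a geometric series gives
$$\sqrt{-1}\,O_{it}=\frac1m\sum_{l=0}^{m-1}\exp\Big(\frac{2\pi\sqrt{-1}}m\big(t-i+\tfrac12\big)\big(l+\tfrac12\big)\Big).$$
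The right side is the $(i,t)$ entry of a product of two shifted Fourier matrices and a diagonal unitary matrix. So $O$ is orthogonal.

Since $|\sin|$ has period $\pi$, all rows of $O$ have the same multiset of absolute values. Since $0<\sin z\le z$ on $(0,\pi)$,
$$\sum_{i\le t}O_{it}\ge\frac1\pi\sum_{d=0}^{t-1}\frac1{d+1/2}\ge\frac{\log(2t+1)}\pi. \tag{B.1}$$

**Step 2: The signs.** Put $\delta=1/(1+q_*)=(1+\mu)/2$ and $B=\kappa m$. Then $B(1-\delta)\ge m\delta$. Also $v:=B\delta(1-\delta)\ge m/4\ge1/2$.

Draw $\tau$ uniformly from $[m]$ and, independently, a fair sign $\zeta$. For a parameter $A\in[0,\sqrt{mv}]$, put
$$z_i=B\delta+\zeta AO_{i\tau}.$$
We have $A\le B(1-\delta)\le B\delta$ and $|O_{it}|\le1$, so $z_i\in[0,B]$.

Round each $z_i$ independently to an adjacent integer $N_i$ with conditional mean $z_i$. Split the coordinates into $m$ consecutive blocks of size $B$. In block $i$, make a uniformly random set of $N_i$ signs positive, independently across blocks.

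**Step 3: Pairwise independence.** We have $\mathbb EN_i=B\delta$, and the $N_i$ are uncorrelated because $O$ is orthogonal. Moreover,
$$\mathrm{Var}(N_i)=A^2/m+\mathbb E\big[\{z_i\}(1-\{z_i\})\big],$$
where $\{\cdot\}$ denotes the fractional part.

The last term lies in $[0,1/4]$ and is continuous in $A$. It does not depend on $i$, by Step 1 and the symmetry of $\zeta$. By the intermediate value theorem, some $A$ gives $\mathrm{Var}(N_i)=v$ for all $i$. This $A$ satisfies $A^2\ge m(v-1/4)\ge m^2/8$, so $A\ge m/3$.

Two signs in the same block are both positive with probability $\mathbb E[N_i(N_i-1)]/(B(B-1))=\delta^2$. Two signs in different blocks are both positive with probability $\mathbb E[N_iN_{i'}]/B^2=\delta^2$. So the signs are pairwise independent with mean $\mu$.

**Step 4: The excursion.** With probability at least $1/4$, we have $\zeta=1$ and $\tau\ge m/2$. On this event take $k=\tau B$. By (B.1),
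$$\sum_{j\le k}u_j-\mu k=2\sum_{i\le\tau}(N_i-B\delta)\ge\frac{2m}{3\pi}\log m-2m.$$
For large $m$, this is at least $m\log m/5$. ∎

**Lemma B.4.** *Let $S_1,\dots,S_n$ be the partial sums of an exchangeable sequence with mean $\mu$, and suppose $\mathrm{Var}(S_k)\le\ell k$ for all $k$. Then $\mathbb E\max_{k\le n}|S_k-\mu k|\le C\sqrt{\ell n}$.*

*Proof.* The sequence $S_k/k$ is a reverse martingale. Doob's $L^2$ inequality gives $\mathbb E\max_{k\ge r}|S_k/k-\mu|\le2\sqrt{\ell/r}$. Hence $\mathbb E\max_{r\le k<2r}|S_k-\mu k|\le4\sqrt{\ell r}$. Sum over the powers of two $r\le n$. ∎
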